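# Polynomial Convergence in the Memory Size for Undiscounted POMDPs with Reachability Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximal Reachability Probability Problem (MRPP) asks for a policy of a Partially Observable Markov Decision Process (POMDP) that reaches a goal set with the largest probability, without a deadline or a discount. Ho et al. (2024) give an anytime algorithm for it, together with a theorem that its lower bound converges when an optimal finite-memory policy exists. That theorem has no rate. We replace it by a quantitative guarantee for every POMDP. Let $L$ be the input length, and let $d$ bound the support size of reachable beliefs. In time $(NL/\epsilon)^{O(d)}$ we compute a controller whose certified value is at least $1-\epsilon$ times that of the best $N$-node controller. The bound does not depend on how long controllers take to reach the goal. This gives convergence with no assumption on optimal policies and, for fixed $d$, a polynomial rate under the finite-memory assumption. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis. On one five-state POMDP, error $\epsilon$ costs the earlier algorithm $2^{\Omega(1/\epsilon)}$ backups and costs ours time polynomial in $1/\epsilon$.

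## 1 Introduction

POMDPs describe agents that act under random dynamics and see the state only through noisy observations. Many planning and model checking tasks for such agents reduce to MRPP. No algorithm approximates the optimal probability for all POMDPs (Madani et al., 2003). Solvers therefore work in an anytime fashion, and the question is what their bounds achieve after a given amount of computation.

Ho et al. (2024) adapt heuristic search value iteration to MRPP. Their Theorem 1 states that the lower bound of their algorithm, HSVI-RP, tends to the optimal probability if some optimal belief-based policy has finite memory. It does not cover POMDPs without such a policy, and it does not relate the running time to the size of the memory.

Such a relation is hard to obtain. There are exponentially many controllers with $N$ nodes, and a good one may need exponentially many steps to reach the goal. Both enumerating controllers and unrolling the belief MDP can therefore take time exponential in $N$.

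This paper makes the dependence on $N$ polynomial whenever belief supports have bounded size. That includes every fixed POMDP, and models with a large observed component and a small hidden one. We add to HSVI-RP a routine that constructs $\alpha$-vectors by solving an energy game. The main step is to show that one polynomial-size family of vectors can imitate every $N$-node controller, provided that vectors are rounded at random and a scalar credit pays for the risk that rounding fails.

Our contributions are:

1. an exponential lower bound for backup-based algorithms on a fixed POMDP;
2. a sound algorithm that competes with all $N$-node controllers, up to relative error $\epsilon$, in time $(NL/\epsilon)^{O(d)}$;
3. convergence for every POMDP, with an explicit rate under the finite-memory assumption;
4. a matching conditional lower bound on the exponent.

**Related Work.** The guarantees of HSVI2 (Smith and Simmons, 2005) rest on discounting, and those of Goal-HSVI (Horák et al., 2018) on positive costs. Belief-based model checkers (Norman et al., 2017; Bork et al., 2022) give sound bounds for MRPP. The value can be approximated in revealing POMDPs (Asadi et al., 2025) and in posterior-deterministic POMDPs (Fijalkow et al., 2026). Both classes restrict how information evolves, whereas our theorem applies to arbitrary transitions and observations.

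Another line of work searches directly over controllers (Meuleau et al., 1999; Poupart and Boutilier, 2003; Andriushchenko et al., 2022). Optimizing a controller of prescribed size is NP-hard (Meuleau et al., 1999; Vlassis et al., 2012), and these methods use local improvement or worst-case exponential search. We allow the output to have more than $N$ nodes. We know of no earlier algorithm that competes with all $N$-node controllers for MRPP in polynomial time at each fixed support size.

We use several existing ideas:

- Promised value vectors and lotteries over them come from Abreu et al. (1990) and Phelan and Townsend (1991).
- Convex piecewise-linear transformations of values are used by Asadi and Chatterjee (2026) to obtain short certificates for stochastic games.
- Our hierarchical encoding resembles the metric compression of Indyk and Wagner (2017), and its analysis is an exponential drift argument (Hajek, 1982).
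- The reduction from energy games to mean-payoff games is due to Bouyer et al. (2008). Our running time relies on the recent polynomial algorithm for the latter, stated as Fact 1.

## 2 Preliminaries and Problem Formulation

**POMDPs.** A POMDP is a tuple $\mathcal M=(S,A,O,T,Z,b_0)$ with finite sets of states, actions and observations, and an initial belief $b_0$. Action $a$ takes $s$ to $s'$ with probability $T(s,a,s')$, and then $o$ is observed with probability $Z(s',a,o)$. For a goal set $G\subseteq S$, let
$$V^*=\sup_\pi P^\pi_{\mathcal M}(\lozenge G),$$
where $\pi$ ranges over observation-based policies. All probabilities are rational and listed explicitly, and $L$ is the binary length of the input.

For $s,s'\notin G$ and $X\subseteq S\setminus G$, put
$$K_{a,o}(s,s')=T(s,a,s')Z(s',a,o),\qquad r_a(s)=\sum_{g\in G}T(s,a,g),$$
$$X_{a,o}=\{s'\notin G: K_{a,o}(s,s')>0\text{ for some }s\in X\}.$$

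**Definition 1 (Width).** Let $\mathcal X$ be the smallest family that contains $X_0=\operatorname{supp}(b_0)\setminus G$ and is closed under the maps $X\mapsto X_{a,o}$. The *width* is the least $d\ge1$ such that $|X|\le d$ for all $X\in\mathcal X$.

Thus $d\le|S|$ and $|\mathcal X|\le(|S|+1)^d$.

**Definition 2 (Controller).** A *controller* is a finite graph with an initial node. An *action node* plays an action and has one successor for each observation. A *coin node* chooses between two successors with rational probabilities, without acting. A run that stays among coin nodes forever earns nothing further. We write $V_N$ for the largest reachability probability of a controller with at most $N$ nodes whose coins are all fair.

This covers all deterministic finite-memory policies. It also covers randomized ones with rational probabilities, since rejection sampling simulates a rational coin by fair coins with a number of nodes polynomial in its bit length.

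Reachability probabilities are limits of finite-horizon probabilities, and each finite horizon has an optimal deterministic policy tree. Hence
$$V_N\uparrow V^*\qquad(N\to\infty).\tag{1}$$

**Mean-Payoff Games.** Two players move a token on a finite graph with integer edge weights. One maximizes the long-run average weight and the other minimizes it.

**Fact 1** (MPG, 2026). *The exact values of a mean-payoff game with binary-encoded integer weights can be computed in deterministic polynomial time.*

The cited paper gives explicit strongly polynomial bounds and credits OpenAI with an earlier bound of this kind.

**Problem Definition.** Throughout, $1/\epsilon$ is an integer that is at least $2$.

**Problem 1.** Given $\mathcal M$, $G$, $N$ and $\epsilon$, find a controller $\hat\pi$ and a rational number $V^L$ such that
$$(1-\epsilon)V_N\le V^L\le P^{\hat\pi}_{\mathcal M}(\lozenge G).$$

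## 3 From Asymptotic Convergence to Rates

HSVI-RP initializes its $\alpha$-vectors with blind policies, which repeat one action, and improves them by Bellman backups. This alone forces slow convergence, whichever beliefs are selected.

**Proposition 1.** *There is a POMDP with five states and width two such that $V^*=1$ and $V_N\ge1-1/N$, while every lower bound obtained from blind policies by $j\ge1$ backups is at most*
$$1-\frac1{2(\log_2j+2)}.$$

*Proof.* The states are $x_0,x,y$, an absorbing goal and an absorbing failure state. The initial state is $x_0$. State $x_0$ emits *reset*, states $x$ and $y$ emit *go*, and the absorbing states are observed. There are two actions.

- *Stop* leads from $y$ to the goal, and from $x_0$ and $x$ to failure.
- *Try* leads from $x_0$ or $x$ to $x,y,x_0$ with probabilities $\frac14,\frac14,\frac12$. It leads from $y$ to $y,x_0$ with probabilities $\frac14,\frac34$.

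Starting at $x_0$, a string of $m\ge1$ observations *go* leaves the unnormalized belief $4^{-m}(1,m)$ on $(x,y)$. This string has probability $(m+1)4^{-m}\le2^{-m}$, and stopping after it succeeds with probability $m/(m+1)$. An $N$-node controller can wait for such a string of length $N-1$, which occurs almost surely. So $V_N\ge1-1/N$.

By induction, each vector present after $j$ backups is dominated by the value vector of a policy that stops within $j+1$ steps or never. Take $m=\lceil\log_2j\rceil+1$. Such a policy stops after at least $m$ consecutive observations *go* with probability at most $j2^{-m}\le\frac12$. Otherwise it fails with conditional probability at least $1/m$. ∎

Error $\epsilon$ therefore requires at least $2^{1/(2\epsilon)-2}$ backups, although a controller with $1/\epsilon$ nodes attains it.

## 4 Lower Bounds from an Energy Game

Our routine, CERTIFY, builds a game in which a Planner promises value vectors and must keep those promises. We first split each step of the POMDP into binary branchings, so that the Planner has few options.

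**Binary Form.** Number the observations $1,\dots,|O|$ and put $R_{a,j}=\sum_{o\ge j}K_{a,o}\mathbf 1$, with $R_{a,|O|+1}=0$.

A *mode* $c$ is either a set $X\in\mathcal X$ or a triple $(X,a,j)$ with $1\le j\le|O|$. In both cases $X_c=X$. The triple means that $a$ has been played and the observation is at least $j$. Its hidden state is still the state in which $a$ was played.

A *move* at $c$ consists of a vector $r$ on $X_c$ and two branches $(c_i,P_i)$, $i=0,1$, where $P_i$ is an $X_c\times X_{c_i}$ matrix. The moves are listed below. Divisions are taken row by row, with $0/0=0$, and $j^+=\min(j+1,|O|)$.

| Mode | $r$ | $(c_0,P_0)$ | $(c_1,P_1)$ |
|---|---|---|---|
| $X$, fair coin | $0$ | $(X,\ I/2)$ | $(X,\ I/2)$ |
| $X$, action $a$ | $r_a$ | $((X,a,1),\ \operatorname{diag}R_{a,1})$ | $((X,a,1),\ 0)$ |
| $(X,a,j)$ | $0$ | $(X_{a,j},\ K_{a,j}/R_{a,j})$ | $((X,a,j^+),\ \operatorname{diag}(R_{a,j+1}/R_{a,j}))$ |

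All entries are nonnegative, and $r+P_0\mathbf1+P_1\mathbf1\le\mathbf1$. Along the path $X,(X,a,1),\dots,(X,a,o),X_{a,o}$, the matrices multiply to $K_{a,o}$.

**Parameters.** Let $p_0$ be the least positive entry of $b_0$ or of any move. Set
$$n=N(|O|+1)|S|+1,\qquad \mu=p_0^{\,n},\qquad \gamma=1-\frac{\epsilon\mu^2}{4n}.$$
Let $Q$ be the least common denominator of the entries of all $\gamma r$ and $\gamma P_i$. Let $h$ be the least integer such that
$$\xi:=2^{-h}\le\min\Big\{\frac{(2Q)^{-n}}2,\ \frac{\epsilon\mu(1-\gamma)}{28d}\Big\}.\tag{2}$$
Finally, set
$$\delta=\frac{\epsilon}{8n},\qquad \kappa=\frac\delta6,\qquad \lambda=\frac{2h}\kappa,\qquad \eta=\frac{6d\xi}{1-\gamma},$$
and let $\rho$ be the largest power of two with $\rho\le1/(64n\lambda^2)$. Note that $\rho\le\kappa/2$.

The formulas for the entries do not depend on $X$, so only polynomially many distinct entries occur. Consequently $n$, $h$ and $1/\rho$ are all $(NL/\epsilon)^{O(1)}$.

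**Promises.** Let $m$ range over the integers with $|m|\le3n/\rho$, and let $i$ range over $0,\dots,h$. Define
$$F=\{m\rho2^{-i}\},\qquad \Pi=\{m2^{-i}-\lfloor m2^{-i}\rfloor\}.$$
The set $U_c$ of *promises* at mode $c$ consists of the vectors $u\le\mathbf1$ on $X_c$ of the form
$$u=\sum_{t=1}^{5d}f_t\mathbf1_{B_t},\qquad f_t\in F,$$
where the $B_t$ are possibly empty intervals of a single linear order on $X_c$. The order may depend on $u$. Thus
$$|U_c|\le d!\,\big((d^2+1)|F|\big)^{5d}=(NL/\epsilon)^{O(d)}.\tag{3}$$

**The Game.** A position is a triple $x=(c,u,j)$ with $u\in U_c$ and $0\le j\le5d$. The Planner selects one of the following options.

- **Stop.** Take an edge of weight $-1$ to a sink with a loop of weight $0$.
- **Lottery**, if $j\ge1$. Choose $u_0,u_1\in U_c$, $p\in\Pi$ and $w_0,w_1\in F$ with
$$u\le(1-p)u_0+pu_1,\qquad(1-p)w_0+pw_1\le\xi.$$
 The successors are $x_i=(c,u_i,j-1)$.
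- **Move.** Choose a move at $c$ and promises $u_i\in U_{c_i}$ with
$$u\le\gamma(r+P_0u_0+P_1u_1).$$
 The successors are $x_i=(c_i,u_i,5d)$, and $w_0=w_1=d\xi$.

After a lottery or a move, an Opponent chooses $i$, and play goes to $x_i$ along an edge of weight $w_i$.

Let $\Phi(x)$ be the least initial credit with which the Planner can keep the credit plus the accumulated weight nonnegative forever. Stopping shows that $0\le\Phi(x)\le1$. The first option of a strategy that wins with credit $\Phi(x)$ satisfies
$$\Phi(x)=1\ \text{ if it is a stop},\qquad \Phi(x_i)\le\Phi(x)+w_i\ \ (i=0,1)\ \text{ otherwise}.\tag{4}$$

**Algorithm 1: CERTIFY$(\mathcal M,G,N,\epsilon)$**

1. Build the game and compute $\Phi$.
2. At each position, select an option satisfying (4).
3. For each $x=(c,u,j)$, set $\alpha_x=u-(\Phi(x)+\eta)\mathbf1$.
4. Find a position $x$ of mode $X_0$ that maximizes $b_0\cdot\alpha_x=\sum_{s\in X_0}b_0(s)\alpha_x(s)$.
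5. Return $V^L=b_0(G)+\max\{0,b_0\cdot\alpha_x\}$ and the controller that follows the selected options from $x$.

**Anytime Use.** Let HSVI-RP$^+$ spend half its time on HSVI-RP and half on the calls CERTIFY$(\mathcal M,G,m,1/m)$ for $m=2,4,8,\dots$. It reports the best lower bound found so far. The vectors $\alpha_x$ of modes $X\in\mathcal X$, extended by $1$ on $G$ and $0$ on the remaining states, may be added to the $\alpha$-vector set of HSVI-RP.

### Theoretical Analysis

**Lemma 1 (Soundness).** *For every position $x$ whose mode is a set $X\in\mathcal X$, the controller started at $x$ reaches $G$ from each $s\in X$ with probability at least $\alpha_x(s)$.*

**Theorem 1 (Approximation Guarantee).** *For every POMDP of width $d$, CERTIFY solves Problem 1 in deterministic time $(NL/\epsilon)^{O(d)}$.*

Both proofs are in the Appendix. Fact 1 is used only to compute $\Phi$. The size and correctness of the game do not depend on it.

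**Corollary 1 (Convergence with a Rate).** *There is an absolute constant $C$ such that, for every POMDP and every integer $m\ge2$, the lower bound of HSVI-RP$^+$ after $(mL)^{Cd}$ steps lies between $(1-1/m)V_m$ and $V^*$. Moreover:*

1. *The lower bound converges to $V^*$, even if no optimal policy exists.*
2. *If $V_N=V^*$, the relative error is at most $\epsilon$ after $(L\max\{N,1/\epsilon\})^{Cd}$ steps.*
3. *If such an $N$ is known, one call to CERTIFY gives the two-sided bound $V^L\le V^*\le V^L/(1-\epsilon)$.*

*Proof.* Sum the running times in Theorem 1 up to the first power of two that is at least $m$. The lower bounds never exceed $V^*$, by Lemma 1 and because Bellman backups preserve lower bounds. Item 1 follows from (1), item 2 by taking $m=\max\{N,1/\epsilon\}$, and item 3 from Theorem 1. ∎

Item 1 removes the hypothesis of Theorem 1 of Ho et al. for the extended algorithm, and item 2 gives a rate under that hypothesis. On the POMDP of Proposition 1, taking $m=2/\epsilon$ gives error at most $\epsilon$ in time polynomial in $1/\epsilon$.

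## 5 Optimality of the Exponent

Some parameter such as $N$ must appear in a rate, since a computable bound in $\mathcal M$ and $\epsilon$ alone would contradict Madani et al. (2003). The width must also appear in the exponent.

**Theorem 2.** *Unless the Exponential Time Hypothesis fails, no algorithm computes a number in $[(1-\epsilon)V_N,V^*]$ in time $f(d)(NL/\epsilon)^{o(d)}$ for a computable function $f$. This holds even for instances with $V_N=V^*$.*

The proof is in Appendix C.

## 6 Conclusion

At bounded width, a sound lower bound for MRPP can match all $N$-node controllers up to relative error $\epsilon$ in time polynomial in $N$, $1/\epsilon$ and the input length. The exponent is linear in the width, and this is conditionally optimal.

The guarantee comes from the added routine. We make no convergence claim for the upper bound maintained by HSVI-RP. The constants are large and we have not implemented the method. A natural next step is to use trials to generate only the relevant positions of the game.

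## Appendix A: Proof of Lemma 1

The selected options define a controller as follows. At a stop it stalls. At a lottery it goes to $x_1$ with probability $p$ and to $x_0$ otherwise. At a coin move it tosses a fair coin. At an action move it plays $a$, stores the observation $o$, and takes branch $0$. At a move of mode $(X,a,j)$ it takes branch $1$ if $j<o$ and branch $0$ if $j=o$. Storing $o$ multiplies the number of nodes by at most $|O|$.

Let $(v_x)$ be the least nonnegative solution of
$$v_x=0,\qquad v_x=(1-p)v_{x_0}+pv_{x_1},\qquad v_x=\gamma(r+P_0v_{x_0}+P_1v_{x_1})$$
at stops, lotteries and moves, respectively. Unfolding these equations writes $v_x$ as a sum over finite paths. Lotteries contribute scalar factors, and the matrices between successive actions multiply to $K_{a,o}$, up to the factors from coins. With $\gamma$ replaced by $1$, the sum at a mode $X\in\mathcal X$ is therefore the vector of success probabilities of the controller. So it suffices to show $v_x\ge\alpha_x$.

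Put $\beta_x=u-\Phi(x)\mathbf1$. Using (4), we obtain:

- At a stop, $\beta_x\le0$.
- At a lottery, $\beta_x\le(1-p)\beta_{x_0}+p\beta_{x_1}+\xi\mathbf1$.
- At a move, $\beta_x\le\gamma(r+P_0\beta_{x_0}+P_1\beta_{x_1})+d\xi\mathbf1$. This uses $0\le\Phi(x_i)\le\Phi(x)+d\xi$ and $P_0\mathbf1+P_1\mathbf1\le\mathbf1$.

Let $E$ be the maximum of $0$ and all entries of all vectors $\beta_x-v_x$. At a stop or a move, these entries are at most $\gamma E+d\xi$. By induction on the counter $j$, they are at most $\gamma E+d\xi+j\xi$ at every position. Thus $E\le\gamma E+6d\xi$, which gives $E\le\eta$. Hence $v_x\ge\beta_x-\eta\mathbf1=\alpha_x$. ∎

## Appendix B: Proof of Theorem 1

Lemma 1 gives $V^L\le P^{\hat\pi}_{\mathcal M}(\lozenge G)$. We first bound the running time and then prove $V^L\ge(1-\epsilon)V_N$.

### B.1 Running time

By (3), the game has $(NL/\epsilon)^{O(d)}$ positions and options. Each candidate option is checked by rational arithmetic on numbers of polynomial length. All weights are integer multiples of $\rho\xi$, so each $\Phi(x)$ is such a multiple in $[0,1]$.

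To test whether a credit $\theta\ge0$ suffices at $x$, let the Opponent, after any edge, restart at $x$ along a new edge of weight $\theta$.

- If $\theta$ suffices, the Planner restarts the winning strategy each time. All partial sums are then at least $-\theta$, so the mean-payoff value is nonnegative.
- If not, finite branching lets the Opponent force a sum below $-\theta$ within a bounded number of steps. Doing so and restarting repeatedly makes the value negative.

After scaling the weights to integers, Fact 1 and binary search compute $\Phi$ within the claimed time. The remaining steps of Algorithm 1 are polynomial in the size of the game.

### B.2 Preparing the comparison controller

Fix a controller attaining $V_N$ and put it in binary form. Each node $q$ of this form records a controller node, a set $X$, and a phase $j\in\{0,\dots,|O|\}$, with $j=0$ for the mode $X$. It has a move and two successors $q_0,q_1$. For a branch with zero matrix whose successor is not specified by the controller, choose any node of the correct mode.

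Let $\bar v_q$ be the vector of undiscounted success probabilities. Let $v_q$ be the discounted vector, so that
$$v_q=\gamma(r+P_0v_{q_0}+P_1v_{q_1}).$$
The transition probabilities do not depend on $X$. All entries of these vectors are therefore values in a single Markov chain on triples (controller node, phase, state). This chain has at most $n-1$ nonterminal states.

From a state of positive value, some path to success has fewer than $n$ steps and probability at least $p_0^{n-1}\ge\mu$. The expected time spent among states of positive value is thus at most $n/\mu$. A successful run visits only such states, so discounting loses at most $(1-\gamma)n/\mu=\epsilon\mu/4$. Since positive values are at least $\mu$,
$$v_q\ge(1-\epsilon/4)\bar v_q.\tag{5}$$

Let $\Lambda_0\subset[0,1)$ consist of $0$ and all entries of all $v_q$. Then $|\Lambda_0|\le n$. Multiplying the discounted equations of the chain by $Q$ gives a nonsingular integer system whose matrix has absolute row sums at most $2Q$. By Cramer's rule, distinct elements of $\Lambda_0$ differ by at least $(2Q)^{-n}$.

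Define
$$\varphi(t)=(1-\epsilon/4)t+2\delta\sum_{y\in\Lambda_0}\max(t-y,0),\qquad z_q=\varphi(v_q),\qquad\Lambda=\varphi(\Lambda_0).$$
We have $\varphi(0)=0$, and all slopes of $\varphi$ lie in $[1-\epsilon/4,1]$. Hence $0\in\Lambda\subset[0,1)$, and by (2) distinct points of $\Lambda$ differ by at least $2^{-h}$.

Fix $q$ and $s$. Let the random variable $W$ equal $1$ with probability $\gamma r(s)$, equal $v_{q_i}(s')$ with probability $\gamma P_i(s,s')$, and equal $0$ otherwise. Then $\mathbb EW=v_q(s)\in\Lambda_0$. The function $t\mapsto\varphi(t)-\delta|t-v_q(s)|$ is convex, and $\varphi$ is $1$-Lipschitz. Jensen's inequality gives
$$\mathbb E\big[\varphi(W)-z_q(s)\big]\ \ge\ \delta\,\mathbb E|W-v_q(s)|\ \ge\ \delta\,\mathbb E|\varphi(W)-z_q(s)|.\tag{6}$$
So the inequalities satisfied by $z$ tolerate relative errors of size $\delta$ in differences of values. We now encode the vectors $z_q$ within that tolerance.

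### B.3 Sketches

For $0\le i\le h$, cut the ordered set $\Lambda$ at every gap of length at least $2^{-i}$. The pieces are the *clusters of level $i$*. We regard clusters of different levels as distinct. They form a tree, with root $\Lambda$ at level $0$ and singletons at level $h$. The words "highest" and "lowest" mean nearest to and farthest from the root.

For a cluster $C$ of level $i$, write $\sigma_C=2^{-i}$, and let $C^+$ be its parent. The diameter of $C$ is at most $n\sigma_C$. Distinct clusters of level $i$ are at distance at least $2^{-i}$.

Let $0\in Y\subseteq\Lambda$. A *sketch of $Y$* marks some clusters, including the root. Each marked cluster $C$ has an *anchor* $a_C\in C$, and the root has anchor $0$. Each marked non-root $C$ also has a *label* $\ell_C\in\rho\sigma_C\mathbb Z$. Write $C^\uparrow$ for its nearest marked proper ancestor, call $C$ a *marked child* of $C^\uparrow$, and define its *error* by
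$$e_C=\frac{\ell_C-(a_C-a_{C^\uparrow})}{\sigma_C}.$$
We require:

- **(S1)** Every marked cluster meets $Y$.
- **(S2)** Each $y\in Y$ is the anchor of the lowest marked cluster containing it.
- **(S3)** $a_{C^\uparrow}\in C^+$ for each marked non-root $C$.
- **(S4)** $-3\kappa\le e_C\le0$ for each marked non-root $C$.

By (S3) and (S4), $|\ell_C|\le3n\sigma_C$. Thus every label belongs to $F$.

In the following sums, $C$ ranges over marked non-root clusters. Define the encoded value of $y\in Y$ and the potential of the sketch by
$$\psi(y)=\sum_{C\ni y}\ell_C,\qquad \Psi=\sum_C\exp\big(\lambda(e_C+\kappa)\big).$$
A sketch is *safe* if $e_C\le-\kappa$ for all $C$. An unsafe sketch has $\Psi>1$.

A label is *fresh* if its error lies in $[-2\kappa,-2\kappa+\rho]$. For any anchors, a fresh label exists. Since $\rho\le\kappa/2$, its term in $\Psi$ is at most $\exp(-\lambda\kappa/2)=\exp(-h)\le\xi$.

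**Lemma 2 (Accuracy).** *For all $y,y'\in Y$,*
$$\psi(y)\le y,\qquad \big|\psi(y')-\psi(y)-(y'-y)\big|\le\delta|y'-y|.$$

*Proof.* By (S2), the anchor differences telescope, so $\psi(y)=y+\sum_{C\ni y}e_C\sigma_C\le y$.

For $y\ne y'$, let $i$ be the first level that separates them. Then $|y-y'|\ge2^{-i}$. The error terms of levels less than $i$ are common to both points. For each point, the remaining terms have a sum in $[-6\kappa2^{-i},0]$. Since $6\kappa=\delta$, the claim follows. ∎

**Lemma 3 (Insertion and restriction).** *A safe sketch of $Y$ can be changed into a safe sketch of:*

1. *$Y\cup\{y\}$, for any $y\in\Lambda$, adding at most one mark and at most $\xi$ to $\Psi$;*
2. *any $Y'$ with $0\in Y'\subseteq Y$, adding no marks and not increasing $\Psi$.*

*In both cases $\psi$ is unchanged on the points common to the old and new sets.*

*Proof.* For item 2, unmark the clusters that miss $Y'$. A cluster that remains marked keeps all its marked ancestors, so nothing else changes.

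For item 1, assume $y\notin Y$. Let $C$ be the highest cluster that contains $y$ and misses $Y$. It is not the root. By (S1), neither $C$ nor any descendant is marked. Mark $C$, with anchor $y$ and a fresh label. Only (S3) for $C$ needs proof.

Choose $y_0\in Y\cap C^+$. If $C^\uparrow$ is the lowest marked cluster containing $y_0$, then $a_{C^\uparrow}=y_0\in C^+$. Otherwise $y_0$ lies in a marked child $D$ of $C^\uparrow$. Since $C^\uparrow$ is the lowest marked cluster at or above $C^+$, the cluster $D$ is strictly below $C^+$. Then (S3) for $D$ gives $a_{C^\uparrow}\in D^+\subseteq C^+$. ∎

Repeated insertions and restrictions can leave long chains of marks. To shorten them, call a marked non-root cluster *idle* if it has exactly one marked child and is not the lowest marked cluster of any point of $Y$.

A sketch without idle clusters has at most $2|Y|$ non-root marks. Indeed, at most $|Y|$ marked clusters are lowest for some point, and by (S1) these include all leaves of the marked tree. Every other non-root mark has at least two marked children, and such nodes are fewer than the leaves.

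**Lemma 4 (Random carry).** *Suppose a safe sketch of $Y$ has an idle cluster. Then there are two sketches of $Y$, each with one mark fewer, and numbers $p\in\Pi$ and $w_0,w_1\in F$, such that their encoded values $\psi_i$ and potentials $\Psi_i$ satisfy*
$$\psi\le(1-p)\psi_0+p\psi_1,\qquad\Psi_i\le\Psi+w_i\ \ (i=0,1),\qquad(1-p)w_0+pw_1\le\xi.$$

*Proof.* Let $C$ be idle, with marked child $D$. Then $Y\cap C=Y\cap D$. Unmark $D$ and give $C$ the anchor $a_D$. Conditions (S1)–(S3) persist. The marked children of $D$ become marked children of $C$ and keep their errors. It remains to choose a new label for $C$.

Put $t=\sigma_D/\sigma_C\le\frac12$. The label $\ell_C+\ell_D$ would preserve $\psi$ and would have error
$$\bar e=e_C+te_D\le e_C-\kappa t.$$
However, it need not lie in $\rho\sigma_C\mathbb Z$.

*Case 1: $\bar e\le-2\kappa$.* Give $C$ a fresh label. Its error is at least $\bar e$, so $\psi$ does not decrease. The potential rises by at most $\xi$. Use this sketch twice, with $p=0$ and $w_0=w_1=\xi$.

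*Case 2: $\bar e>-2\kappa$.* Write $\ell_D=m\rho\sigma_D$, where $|m|\le3n/\rho$, and let $p=mt-\lfloor mt\rfloor\in\Pi$. In sketch $i\in\{0,1\}$, give $C$ the label
$$\ell_C+(\lfloor mt\rfloor+i)\rho\sigma_C.$$
Its error is $\bar e+\zeta_i$, where $\zeta_i=(i-p)\rho$. This satisfies (S4), since $-2\kappa<\bar e\le-\kappa$ and $|\zeta_i|\le\kappa/2$.

Take expectations with $i=1$ having probability $p$. Then $\mathbb E\zeta_i=0$, so $\mathbb E\psi_i=\psi$. Moreover $\min(p,1-p)\le|m|t$, and therefore
$$\mathbb E|\zeta_i|=2p(1-p)\rho\le6nt,\qquad\mathbb E\zeta_i^2\le6n\rho t.\tag{7}$$
Both the variance and the downward drift $\kappa t$ are proportional to $t$. This is why the precision $\rho$ suffices even when $t$ is exponentially small.

Let $H=\exp(\lambda(e_C+\kappa))\le1$ be the old term of $C$, and put $\tau_i=\lambda\zeta_i-t/2$. Then $|\tau_i|\le1$. The term of $D$ disappears and $\lambda\kappa\ge\frac12$, so
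$$\Psi_i-\Psi\le g_i:=H\big(\exp(\tau_i)-1\big).$$

Any number $g$ with $|g|\le2$ can be rounded up to some $w\in F$ with $w\le g+\rho|g|+\xi$. To do so, take the least $j\in\{0,\dots,h\}$ with $2^{-j}\le|g|$, or $j=h$ if there is none, and round up to a multiple of $\rho2^{-j}$. Let $w_i$ be this rounding of $g_i$.

For $|\tau|\le1$ we have $\exp(\tau)-1\le\tau+\tau^2$ and $|\exp(\tau)-1|\le2|\tau|$. Hence
$$\mathbb Ew_i\le\xi+H\big(\mathbb E\tau_i+\mathbb E\tau_i^2+2\rho\,\mathbb E|\tau_i|\big).$$
By (7),
$$\mathbb E\tau_i=-\frac t2,\qquad\mathbb E\tau_i^2\le\frac t8+6n\lambda^2\rho t,\qquad\mathbb E|\tau_i|\le7n\lambda t.$$
Since $\rho\le1/(64n\lambda^2)$, the bracket is at most $t\big(-\frac12+\frac18+\frac6{64}+\frac{14}{64}\big)<0$. Thus $\mathbb Ew_i\le\xi$. ∎

### B.4 A strategy with small credit

For a node $q$ of mode $c$, let $Y_q=\{0\}\cup\{z_q(s):s\in X_c\}$. A sketch of $Y_q$ defines the vector
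$$u(s)=\psi(z_q(s)).$$
If the sketch has at most $5d$ non-root marks, then $u\in U_c$. Indeed, the labels lie in $F$, each cluster determines an interval when $X_c$ is ordered by $z_q$, and $u\le\mathbf1$ by Lemma 2.

The Planner remembers a node $q$ and a sketch of $Y_q$ that defines the current promise. The invariant is that **the current credit is at least $\Psi$**.

*Start.* Let $q^0$ be the initial node. Begin with the sketch of $\{0\}$ that marks only the root, and insert the points of $Y_{q^0}$. The result is safe, has at most $d$ non-root marks, and satisfies $\Psi\le d\xi$ and $\psi(0)=0$. By Lemma 2, its vector $u^0$ satisfies
$$u^0\ge(1-\delta)z_{q^0}.\tag{8}$$
Play starts at $x^0=(X_0,u^0,5d)$ with credit $d\xi$. At each position, the Planner applies the first of the following rules that fits.

*The sketch is unsafe.* Stop. The credit is at least $\Psi>1$, so it remains nonnegative.

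*The sketch has an idle cluster.* Play the lottery of Lemma 4, and adopt the sketch that the Opponent selects. The lemma shows that the lottery satisfies the required inequalities and preserves the invariant.

*Otherwise.* Play the move of $q$. For each branch $i$ separately, insert the points of $Y_{q_i}$ and then restrict to $Y_{q_i}$. Let $u_i$ be the resulting vector. By Lemma 3, $\Psi$ rises by at most $d\xi$, which is the weight received. The new sketch has at most $2(d+1)+d\le5d$ non-root marks, so $u_i\in U_{c_i}$.

We check that this move is legal. Lemma 2, applied to the sketch of $Y_q\cup Y_{q_i}$, gives
$$u_i(s')-u(s)\ge z_{q_i}(s')-z_q(s)-\delta\,|z_{q_i}(s')-z_q(s)|.$$
Since $u\le z_q$ and $\varphi(1)\le1$, we also have
$$1-u(s)\ge\varphi(1)-z_q(s),\qquad 0-u(s)\ge\varphi(0)-z_q(s).$$
Average these inequalities with the probabilities that define $W$. By (6),
$$\gamma(r+P_0u_0+P_1u_1)(s)-u(s)\ge\mathbb E[\varphi(W)-z_q(s)]-\delta\,\mathbb E|\varphi(W)-z_q(s)|\ge0.$$

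Each lottery removes one mark, so the counter is always at least the number of non-root marks. It therefore never prevents a required lottery. Since $\Psi\ge0$, the strategy keeps the credit nonnegative, and
$$\Phi(x^0)\le d\xi.\tag{9}$$

### B.5 The approximation ratio

Write $J=b_0\cdot\bar v_{q^0}$, so that $V_N=b_0(G)+J$. If $J=0$, then $V^L\ge V_N$.

Otherwise $J\ge p_0\cdot p_0^{n-1}=\mu$. By (5), (8) and $\varphi(t)\ge(1-\epsilon/4)t$,
$$u^0\ge(1-\epsilon/4)^3\,\bar v_{q^0}\ge(1-3\epsilon/4)\,\bar v_{q^0}.$$
By (9) and (2),
$$\Phi(x^0)+\eta\le\frac{7d\xi}{1-\gamma}\le\frac{\epsilon\mu}4\le\frac{\epsilon J}4.$$
Hence $b_0\cdot\alpha_{x^0}\ge(1-\epsilon)J$, and so $V^L\ge(1-\epsilon)V_N$. ∎

## Appendix C: Proof of Theorem 2

Under the Exponential Time Hypothesis, $k$-Clique on graphs with $g$ vertices cannot be decided in time $f(k)g^{o(k)}$ for any computable $f$ (Chen et al., 2006). Take a simple graph on $\{1,\dots,g\}$ with at least one edge, and let $2\le k\le g$. We construct a POMDP that tests for a clique using the quadratic scoring rule of Brier (1950).

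The actions are the ordered edges. The hidden part of the state is a pair $(i,\beta)\in\{1,\dots,k\}\times\{0,1\}$. The index $i$ is uniformly distributed and never changes, and initially $\beta=0$.

At step $j\le k$, let $x_j$ be the first vertex of the chosen action, and put $\theta_j=x_j/g$. If $i\ne j$, nothing happens. If $i=j$, then:

- with probability $\frac12$ the run ends, and it succeeds with conditional probability $\frac2k\theta_j(1-\theta_j)$;
- otherwise $\beta$ is set to $1$ with probability $\theta_j$, and the run continues.

After step $k$, a uniformly random pair $j<j'$ is announced. One more action $(y,y')$ ends the run. It succeeds with probability $1-(y/g-\beta)^2$ if $i=j$, with probability $1-(y'/g-\beta)^2$ if $i=j'$, and with probability $0$ otherwise.

Observations show only the step, the announced pair, and whether the run has ended. The width is at most $2k$, and $L=g^{O(1)}$. The horizon is finite, so some deterministic policy is optimal. Such a policy consists of vertices $x_1,\dots,x_k$ and an edge $(y_{jj'},y'_{jj'})$ for each pair. It is a controller with at most $N=k^2$ nodes. Thus $V_N=V^*$.

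Given $i$, and given that the run continues,
$$\mathbb E(y/g-\beta)^2=\frac{(y-x_i)^2}{g^2}+\theta_i(1-\theta_i).$$
The announced pair contains $i$ with probability $2/k$. The terms $\theta_i(1-\theta_i)$ therefore cancel against the early successes, and the policy has value
$$\frac1k-\frac1{k^2(k-1)g^2}\sum_{j<j'}\Big((y_{jj'}-x_j)^2+(y'_{jj'}-x_{j'})^2\Big).$$

If the graph has a $k$-clique, the sum can be made zero, and $V_N=1/k$. If it has none, some pair $(x_j,x_{j'})$ is not an edge, so the sum is at least $1$. In that case $V^*\le(1-2\epsilon)/k$ for $\epsilon=1/(2k^2g^2)$.

Any number in $[(1-\epsilon)V_N,V^*]$ distinguishes the two cases. Since $NL/\epsilon=g^{O(1)}$ and $d\le2k$, the theorem follows. ∎
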